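\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks

\def\e{{\bf e}}\def\g{{\bf g}}\def\h{{\bf h}}\def\rr{{\bf r}}
\def\uu{{\bf u}}\def\w{{\bf w}}\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}
\def\bnu{{\bm\nu}}\def\bom{{\bm\omega}}
\def\GM{{\mathcal G}}\def\SM{{\mathcal S}}\def\EM{{\mathcal E}}
\def\EB{{\mathbb E}}\def\RB{{\mathbb R}}\def\ZB{{\mathbb Z}}
\def\eps{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lift}{lift}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\title{FedAudit: Byzantine-Robust and Private Federated Learning\\
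at the Rate of Attack-Free Parallel SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedREP (Yang, Wang and Li, 2023) combines Byzantine robustness, sparse communication and secure aggregation. Its convergence bound has an error floor that grows with the compression ratio and persists on i.i.d.\ data. Moreover, it hides each client only within a small buffer, and larger buffers tolerate fewer attackers. We propose \emph{FedAudit}, which trains on one masked sum over all clients and audits a vanishing fraction of the iterations by secure computation. It tolerates every Byzantine fraction $\delta<1/2$ and needs no bounded gradients. When each honest gradient is within $B$ of the honest average, it finds with high probability a point with gradient norm at most $2\delta B(1+O(\delta))+\eps$. We prove that the constant $2$ cannot be improved. For fixed $\delta$, the leading terms of its sample and communication costs have the same order as in parallel SGD without attackers, including the linear speedup in the number of clients. At the same time, the joint view of the server and the Byzantine clients over the whole run can be simulated from sums of gradient estimates over all honest clients. To our knowledge, no earlier method attains this rate together with this privacy guarantee.
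\end{abstract}

\section{Introduction}\label{sec:intro}
A federated learning (FL) system should withstand faulty clients, send little data, and keep individual updates secret \citep{kairouz}. These goals interfere with each other, because a defence usually inspects the very updates that privacy hides. Below, $m$ is the number of clients, $\delta$ the Byzantine fraction, $d$ the dimension, $L$ the smoothness constant, $\Delta$ the initial suboptimality and $\sigma^2$ the gradient variance.

\textbf{Byzantine robustness.} Momentum with robust aggregation brings the squared gradient norm to $O(\delta\zeta^2+\eps^2)$, where $\zeta^2$ is the mean-square heterogeneity. The leading cost is $(\frac1m+\delta)L\Delta\sigma^2/\eps^4$ samples per client \citep{bucketing}. \citet{shi} show that this is optimal among methods built on a black-box robust aggregator. Such methods gain nothing from more clients when $\delta$ is constant. For i.i.d.\ data and bounded noise, filtering on accumulated statistics replaces $\delta$ by $\delta^2$ \citep{alistarh,allenzhu}. \citet{btard} obtain the factor $\frac1m$ by recomputing gradients at random, which requires public data. Under a uniform heterogeneity bound $B$, \citet{peng} obtain floors of order $\delta^2B^2$ in their study of label poisoning.

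\textbf{Communication efficiency.} Robust methods with compression include Byz-DASHA-PAGE \citep{rammal}, RoSDHB \citep{gupta}, Byz-EF21-SGDM \citep{liu} and Byz-DM21 \citep{li}. Their floors do not grow with the compression ratio. However, they give the server an estimate of each client's gradient, and their bounds under bounded variance retain a factor of at least $\frac1m+\delta$.

\textbf{Privacy preservation.} Secure aggregation (SecAgg) reveals only a sum \citep{bonawitz}. Cryptographic defences add distance computations or validity checks to every aggregation \citep{brea,zprobe,acorn,giskard}. FedREP \citep{fedrep} instead applies SecAgg inside buffers of $s$ clients, on $K$ agreed coordinates, and aggregates the buffer means robustly. For gradients bounded by $D$ and a $(\delta,c)$-robust aggregator, its main theorem gives
\begin{equation}\label{eq:old}
\frac1T\sum_{t<T}\EB\|\nabla F(\w^t)\|^2\le O\Big(\frac1{\sqrt T}\Big)+2BD+4D\sqrt{2c\delta(4H^2+1)(D^2+\sigma^2)},
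\end{equation}
where $H\ge d/K$. The last term remains even when $B=0$, and the first term does not improve with $m$. \citet{fedrep} also name a server that learns only the aggregate as the ideal, and leave it as a challenge.

\begin{table}[t]
\centering\footnotesize
\caption{Orders of magnitude when $F$ is the honest average and $\delta$ is bounded away from each method's breakdown point. The sample factor multiplies $L\Delta\sigma^2/\eps^4$. Note that $\zeta\le B$.}
\label{tab}
\begin{tabular}{l|c|c|l}
\toprule
Method & Floor of $\|\nabla F\|^2$ & Sample factor & What is revealed\\
\midrule
\citet{fedrep} & see \eqref{eq:old} & no speedup & buffer sums, index sets\\
\citet{liu,shi} & $\delta\zeta^2$ & $1/m+\delta$ & individual updates\\
\citet{peng} & $\delta^2B^2$ & $1$ & individual updates\\
\citet{btard} & requires $B=0$ & $1/m$ & all data\\
\midrule
FedAudit & $\delta^2B^2$ & $1/m$ & sums over all honest clients\\
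\bottomrule
\end{tabular}
\end{table}

We improve \eqref{eq:old} with a new protocol and meet this challenge at the same time (Table~\ref{tab}). Our contributions are the following.
\begin{itemize}
\item We design an audit that limits the total damage of any attack to the level of the sampling noise of the \emph{global} average. Its verdicts are nevertheless determined, with high probability, by the honest sums and the attackers' own messages (Theorem~\ref{thm:privacy}).
\item We prove that for every $\delta<1/2$ FedAudit reaches its floor with linear speedup and two-way sparse communication. The audits contribute only lower-order terms (Theorem~\ref{thm:main}).
\item We prove a lower bound showing that the floor $2\delta B$ has the optimal leading constant for high-probability guarantees, even without privacy or communication constraints (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Preliminary}\label{sec:prelim}
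We consider synchronous cross-silo FL with $m\ge2$ clients and a server that follows the protocol. Client $k$ has a differentiable loss $F_k:\RB^d\to\RB$. The goal is a point where the global loss $F$ has a small gradient. In one \emph{round}, a client computes at most $I$ stochastic gradients, and sends and receives at most $K\le d$ words. A word has logarithmically many bits (Section~\ref{sec:sum}).

\begin{assumption}[Byzantine setting]\label{as:byz}
The set $\GM\subseteq[m]$ of honest clients is fixed and $|\GM|\ge m-f$, where $f$ is an integer and $\delta=f/m<1/2$.
\end{assumption}
\begin{assumption}[Smoothness and lower bound]\label{as:smooth}
$\nabla F$ is $L$-Lipschitz, and $F(\w^0)-F^*\le\Delta$, where $F^*=\inf F$.
\end{assumption}
\begin{assumption}[Bounded bias]\label{as:bias}
For all $\w$, we have $\|\nabla F_k(\w)-\nabla F(\w)\|\le B$ for each $k\in\GM$, and $\|\frac1{|\GM|}\sum_{k\in\GM}\nabla F_k(\w)-\nabla F(\w)\|\le B_0$.
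\end{assumption}
\begin{assumption}[Bounded variance]\label{as:var}
At any $\w$, each $k\in\GM$ can draw fresh independent unbiased estimates of $\nabla F_k(\w)$ with variance at most $\sigma^2$.
\end{assumption}

These conditions follow from the assumptions behind \eqref{eq:old}, since $B_0=B$ is always admissible. In the usual formulation $F$ is the honest average, and then $B_0=0$. We assume neither bounded gradients nor smooth local losses.

\textbf{Byzantine attack.} Clients outside $\GM$ collude and send arbitrary messages. A missing or malformed message is read as zero. For convergence we allow them to be \emph{omniscient}: they know all data and every vector that honest clients have computed so far, including in the current iteration. They cannot foresee the server's coins or read the internal coins of a secure computation.

\textbf{Privacy attack.} For privacy, the Byzantine clients may have any prior knowledge, but they observe the run only through their own view and the server's view. They are \emph{non-rushing} if the server's view of an iteration reaches them only after they have fixed their inputs for that iteration. This holds when the server follows the protocol, as \citet{fedrep} assume. Otherwise they are \emph{rushing}.

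As in SecAgg, each pair of clients shares private random pads. Expanding the pads from short seeds gives the computational version of our guarantees. The pads provide private channels through the server, and the server provides broadcast. We use the following classical result as a black box.

\begin{fact}[\citealp{rb}; see also \citealp{cdn}]\label{fact:mpc}
With private channels, broadcast, and fewer than $m/2$ malicious parties, $m$ parties can evaluate a Boolean circuit with composable statistical security and guaranteed output delivery. Inputs and outputs may occur in stages, with secret state kept in between. For error $2^{-\lambda}$, the communication and the number of interactions are at most the size and the depth of the circuit, respectively, times a polynomial in $m$, $\lambda$ and the logarithm of the size.
\end{fact}

\section{Methodology}

\subsection{Motivation}
Buffers alone cannot remove the conflict between robustness and privacy. All proofs are in Appendix~\ref{app:proofs}.

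\begin{proposition}\label{prop:buffer}
Suppose that the server's only input consists of $U$ sums, each over an adaptively chosen set of at least $s$ clients whose contributions are unrestricted. There are an instance with $d=1$ and $B=\sigma=0$, and an omniscient attack, such that the server's output satisfies $|F'(\hat w)|\ge\sqrt{2L\Delta}$ with probability at least $\frac12(1-U(1-\delta)^s)$.
\end{proposition}

Thus exponentially many sums are needed when $\delta s$ is large. We use a further property of pairwise masks: an upload can be opened afterwards \emph{inside} a secure computation. Opening is expensive, so we do it rarely and unpredictably. This principle comes from covert security \citep{covert} and was used for training by \citet{btard}. Disagreements about masks are treated as in dispute control \citep{dispute}.

The main question is what to test. Linear speedup calls for batches so small that one client's noise has size $\sqrt m\,\eps$. A test on the norm of an update therefore lets attackers add a bias of size $\delta\sqrt m\,\eps$. Comparing clients with each other is also problematic, because the verdict would depend on individual honest data.

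We therefore compare each client \emph{with itself}. In an audit, client $k$ supplies a second, accurate estimate $\z_k$ of the gradient for which it uploaded the noisy estimate $\x_k$. Heterogeneity cancels in $\x_k-\z_k$. We charge the client for the component of this difference along the average difference. An honest client is rarely aligned with the average, while a harmful average forces the total charge to grow.

\subsection{Masked Sums}\label{sec:sum}
Let $R=2\sqrt{L\Delta}$. Fix an accuracy $\eps\in(0,R]$, a failure probability $\xi\in(0,1)$, and an integer $0\le\ell\le(m-2f)/2$. The number $\ell$ will bound how many honest clients an omniscient attacker can get expelled. Define
\begin{equation}\label{eq:par1}
n=m-2f-\ell,\qquad \beta_0=\frac{(f+\ell)B+mB_0}{n},\qquad \mu=\frac1{\sqrt m}+\frac{\delta}{\sqrt{\ell+1}}.
\end{equation}
The remaining parameters, whose constants we have not optimized, are
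\begin{equation}\label{eq:par2}
\begin{gathered}
a=\frac{\eps}{500},\qquad a'=\frac{an}{m},\qquad v=\frac a\mu,\qquad \beta=\beta_0+a,\qquad M=R+B+(m+1)a,\\
\Lambda=\ln\frac{8m}{\xi},\qquad A=\Big\lceil\frac{16m^2\Lambda M}{a}\Big\rceil,\qquad N=\Big\lceil\frac{13L\Delta}{\eps^2}\Big\rceil+A,\\
p=\frac{A}{3N},\qquad \eta=\frac{\Delta}{200aN},\qquad \theta=\frac{5vA}{\sqrt{\ell+1}}.
\end{gathered}
\end{equation}
Here $N$ bounds the number of iterations and $A$ the number of audits. We will often use
\begin{equation}\label{eq:par3}
2a/3\le v\le\sqrt m\,a,\qquad ma\le M,\qquad aA\ge16m^2\Lambda M,\qquad \Lambda\ge1 .
\end{equation}

Vectors lie on the grid $q\ZB^d$ with $q=a'/(2\lceil\sqrt d\,\rceil)$. Let $Q$ be the least odd integer above $2mM/q$. A word holds one residue modulo $Q$, which takes $O(\log(md(R+B)/\eps))$ bits. The map $\lift$ sends each residue to its representative in $(-Q/2,Q/2)$.

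Call $\w$ \emph{low} if $F(\w)-F^*\le2\Delta$. By smoothness, $\|\nabla F(\w)\|\le R$ at a low point. Appendix~\ref{app:details} defines $\x_k$ as a rounded minibatch gradient and $\z_k$ as a rounded median-of-means estimate, computed from independent samples.

\begin{lemma}\label{lem:est}
For $k\in\GM$ and any $\w$, we have $\|\x_k\|,\|\z_k\|\le M$, and $\bnu_k=\x_k-\EB\x_k$ satisfies $\EB\|\bnu_k\|^2\le v^2$. If $\w$ is low, then
\[
\|\EB\x_k-\nabla F_k(\w)\|\le a,\qquad \Pr[\|\z_k-\nabla F_k(\w)\|>a']\le e^{-\Lambda}/(mA).
\]
\end{lemma}

The protocol maintains a public set $\SM$ of active clients and a public graph on $\SM$. Initially $\SM=[m]$ and the graph is complete. In each iteration, every edge $\{k,j\}$ has a fresh uniform pad $\rr_{kj}=-\rr_{jk}\in\ZB_Q^d$. Client $k\in\SM$ uploads $\y_k$, and the server forms $\bar\x$:
\begin{equation}\label{eq:mask}
\y_k=\x_k/q+\sum_{j\sim k}\rr_{kj}\pmod Q,\qquad \bar\x=\frac q{|\SM|}\lift\Big(\sum_{k\in\SM}\y_k\Big).
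\end{equation}
Uploads and broadcasts travel in $\lceil d/K\rceil$ fixed blocks of coordinates. All clients thus use the same support in a round, and no indices are sent. Spreading one minibatch gradient over several compressed rounds follows \citet{huang}.

\subsection{FedAudit}\label{sec:audit}
After all uploads of iteration $t$ have arrived, the server tosses a coin $c_t$ with $\Pr[c_t=1]=p$. If $c_t=1$, the iteration is audited through Fact~\ref{fact:mpc}. Each active client privately inputs $\z_k$ and its pads $\rr_{kj}$ of this iteration. Once these inputs are fixed, the server publishes the uploads. The computation keeps a secret score $\omega_k$ for each client, initially $0$. It performs the following steps, breaks ties by index, and outputs only the verdict.
\begin{enumerate}
\item \emph{Pads.} If $\rr_{kj}+\rr_{jk}\ne0$ on some edge, delete the first such edge and end the audit.
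\item \emph{Range.} Recover $\x_k=q\lift(\y_k-\sum_{j\sim k}\rr_{kj})$ for $k\in\SM$. If some client has $\|\x_k\|>M$ or $\|\z_k\|>M$, expel the first such client and end the audit.
\item \emph{Spread.} Let $\bar\z$ be the mean of $\z_k$ over $\SM$. If $\max_{k\in\SM}\|\z_k-\bar\z\|>B+a'+\beta$, expel the maximizer and end the audit.
\item \emph{Stop.} If $\|\bar\z\|\le\beta+450a$, stop the training with output $\hat\w=\w^t$.
\item \emph{Score.} Let $\h_k=\x_k-\z_k$, let $\bar\h$ be its mean over $\SM$, and let $\uu=\bar\h/\max\{\|\bar\h\|,a\}$. For all $k\in\SM$ set
\begin{equation}\label{eq:score}
\omega_k\leftarrow\big(\omega_k+a\lfloor\ip{\h_k}{\uu}/a\rfloor-2a\big)_+ .
\end{equation}
Expel every client with $\omega_k>\theta$.
\end{enumerate}
From the next iteration on, an expelled client is removed from $\SM$ and from the graph, and its score is frozen. All $m$ clients remain parties to the secure computation. Unless the training stops, the server broadcasts the sum of the uploads and everyone sets
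\begin{equation}\label{eq:step}
\w^{t+1}=\w^t-\eta\e^t,\qquad \e^t=\bar\x/\|\bar\x\|\quad(\e^t=0\text{ if }\bar\x=0).
\end{equation}

Step~3 is a thresholded form of the FABA rule \citep{faba}, which \citet{peng} analyze under uniform heterogeneity. Step~5 uses a cumulative-sum statistic \citep{page}. Accumulating evidence against clients goes back to \citet{alistarh}.

\begin{definition}[Sum privacy]
The protocol is $\xi$-sum-private against an adversary if there is a simulator with the following two properties. First, its only access to honest data is that in each simulated iteration it receives $\sum_{k\in\GM}\x_k$, and in each audited one also $\sum_{k\in\GM}\z_k$, drawn at the current model. Second, on every instance satisfying Assumptions~\ref{as:byz}--\ref{as:var}, its output is within total variation distance $\xi$ of the joint view of the server and the Byzantine clients over the whole run.
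\end{definition}

\begin{theorem}\label{thm:privacy}
FedAudit is $\xi$-sum-private against every non-rushing adversary. If $\ell=0$, it is also $\xi$-sum-private against every rushing adversary.
\end{theorem}

Both sums estimate the same vector $\sum_{k\in\GM}\nabla F_k(\w^t)$, and they always range over the whole of $\GM$. Hence no honest client can be isolated by comparing sums over different subsets.

\section{Convergence}\label{sec:conv}
Throughout this section Assumptions~\ref{as:byz}--\ref{as:var} hold and the adversary is omniscient. In the lemmas the audit is evaluated by an ideal trusted party. The first lemma shows that the accurate estimates certify the gradient.

\begin{lemma}\label{lem:spread}
Suppose that an audit reaches step~3, that at most $\ell$ honest clients have been expelled, and that $\|\z_k-\nabla F_k(\w^t)\|\le a'$ for all $k\in\SM\cap\GM$. Then step~3 does not expel an honest client. If it expels nobody, then $\|\bar\z-\nabla F(\w^t)\|\le\beta$.
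\end{lemma}

Call $t$ \emph{regular} if the uploads of iteration $t$ take place and $\w^0,\dots,\w^t$ are all low. We measure the harm done in such an iteration by its \emph{deficit}
\[
X_t=\big(450a-\ip{\nabla F(\w^t)}{\e^t}\big)_+\in[0,2M],
\]
and set $X_t=0$ if $t$ is not regular. Let $\bom=(\omega_k)_{k\in\GM}$. Appendix~\ref{app:event} defines an event $\EM$ of probability at least $1-4e^{-\Lambda}$ on which the next two lemmas hold.

\begin{lemma}\label{lem:honest}
On $\EM$, at the end of every regular iteration, $\|\bom\|\le5vA$ and at most $\ell$ honest clients have been expelled, all of them in step~5.
\end{lemma}

\begin{lemma}\label{lem:deficit}
On $\EM$, we have $\sum_{t<N}X_t\le198aN$.
\end{lemma}

The sum in Lemma~\ref{lem:deficit} includes the unaudited iterations, in which the attackers control $\bar\x$ completely. It yields our main result.

\begin{theorem}\label{thm:main}
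With probability at least $1-\xi$, FedAudit outputs $\hat\w$ with
\[
\|\nabla F(\hat\w)\|\le2\,\frac{(f+\ell)B+mB_0}{m-2f-\ell}+\eps .
\]
Its number of rounds is at most
\begin{equation}\label{eq:rounds}
O\bigg(\Big(\frac1m+\frac{\delta^2}{\ell+1}\Big)\frac{L\Delta\sigma^2}{I\eps^4}+\frac dK\frac{L\Delta}{\eps^2}\bigg)
+\tilde O\bigg(\poly(m)\,\frac{\sqrt{L\Delta}+B}{\eps}\Big(\frac{\sigma^2}{I\eps^2}+\frac dK\Big)\bigg),
\end{equation}
where $O$ hides an absolute constant and $\tilde O$ hides polylogarithmic factors in $m$, $d$, $1/\xi$ and $(R+B)/\eps$.
\end{theorem}

\begin{corollary}\label{cor}
Let $\ell=\lfloor\delta^2(m-2f)\rfloor$ and $\kappa=\frac{\delta(1+2\delta)}{(1-2\delta)(1+\delta)}$. Then
\[
\beta_0\le\kappa B+\frac{4B_0}{3(1-2\delta)},
\]
and the first part of \eqref{eq:rounds} is
\[
O\Big(\frac{L\Delta\sigma^2}{(m-2f)I\eps^4}+\frac dK\frac{L\Delta}{\eps^2}\Big).
\]
If moreover $\xi\le(\eps/R)^4/4$, then $\EB\|\nabla F(\hat\w)\|^2\le(2\beta_0+\eps)^2+\eps^2$.
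\end{corollary}

To compare with \eqref{eq:old}, fix the problem and keep $\delta$ away from $1/2$. For all sufficiently large round budgets $T$, Corollary~\ref{cor} gives
\[
\EB\|\nabla F(\hat\w)\|^2=O\bigg(\delta^2B^2+B_0^2+\sqrt{\frac{L\Delta\sigma^2}{mIT}}+\frac dK\frac{L\Delta}{T}\bigg).
\]
The floor no longer involves $D$, $\sigma$ or the compression ratio. It vanishes for i.i.d.\ data under any attack.

The sample term has optimal order: in high dimension, $\Omega(L\Delta\sigma^2/\eps^4)$ stochastic gradients in total are necessary even without attackers \citep{arjevani}. The communication term is the cost of sending one vector per step of gradient descent. The audits cost $\tilde O(\eps^{-3})$ samples and $\tilde O(\eps^{-1})$ vectors, so they are of lower order in both resources. There is no conflict with the lower bound of \citet{shi}, because FedAudit does not use a black-box robust aggregator.

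For $B_0=0$ the floor is at most $2\kappa B=2\delta B(1+O(\delta))$. The lower bound of \citet{peng} on the aggregation error is $\delta B(1+O(\delta))$, so the factor $2$ may look like an artifact of the stopping rule. It is in fact necessary.

\begin{theorem}\label{thm:lower}
Let $0<\delta\le1/6$, $B>0$ and $L\Delta\ge8\delta^2B^2$. For every algorithm, even one given the complete loss functions reported by all clients, there are an instance satisfying Assumptions~\ref{as:byz}--\ref{as:var} with $B_0=\sigma=0$, and an attack, such that
\[
\Pr\big[\|\nabla F(\hat\w)\|\ge2\delta(1-6\delta)B\big]\ge2\delta .
\]
\end{theorem}

Hence, for failure probabilities below $2\delta$, the optimal floor is $2\delta B(1\pm O(\delta))$, and sum privacy does not change its leading constant.

\section{Conclusion}
One masked sum with rare audits gives Byzantine robustness, sum privacy and the leading-order cost of attack-free parallel SGD, at a floor whose leading constant is optimal for small $\delta$.

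Several limitations remain. The result is for a new protocol, not for FedREP itself, and local work is spent on minibatches rather than local steps. The lower-order term carries a polynomial in $m$, so the gain in rate is asymptotic in $\eps$, and we report no experiments. The problem constants must be known. We use the uniform heterogeneity bound of \citet{fedrep}, which is stronger than a mean-square bound, and the privacy guarantee also relies on it. Sum privacy does not limit what the sums themselves reveal. Finally, we do not treat dropouts or claim optimality as $\delta\to1/2$.

\appendix
\section{Details of FedAudit}\label{app:details}
Let $\Pi$ be the projection onto the ball of radius $M-a$ about the origin. \emph{Rounding} moves each coordinate independently to one of its two neighbours in $q\ZB$, without bias.

To obtain $\x_k$, average $1+\lfloor2\sigma^2/v^2\rfloor$ stochastic gradients, apply $\Pi$, and round.

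To obtain $\z_k$, we use the median-of-means selection of \citet{ny}. Form $J=\lceil8(\Lambda+\ln(mA))\rceil$ independent averages, each of $1+\lfloor144\sigma^2/a'^2\rfloor$ stochastic gradients. Select the first average that lies within $a'/3$ of more than half of them, or the first average if none does. Then apply $\Pi$ and round.

\begin{algorithm}[h]
\caption{FedAudit}
\begin{algorithmic}
\STATE Set $\SM=[m]$, take the complete graph, and set all scores to $0$;
\FOR{$t=0$ \textbf{to} $N-1$}
\STATE If $|\SM|<m/2$, abort with output $\w^t$;
\STATE Each $k\in\SM$ computes $\x_k$ at $\w^t$ and uploads $\y_k$ from \eqref{eq:mask};
\STATE The server tosses and announces $c_t$;
\IF{$c_t=1$}
\STATE If $A$ audits have already taken place, abort with output $\w^t$;
\STATE Each $k\in\SM$ computes $\z_k$ at $\w^t$, and the audit of Section~\ref{sec:audit} is run;
\STATE If the verdict is to stop, halt with output $\w^t$;
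\ENDIF
\STATE The server broadcasts $\sum_{k\in\SM}\y_k$, and everyone applies \eqref{eq:step};
\STATE Apply the verdict, if any, to $\SM$ and the graph;
\ENDFOR
\STATE Output $\w^N$;
\end{algorithmic}
\end{algorithm}

\section{Proof Details}\label{app:proofs}
We analyze the protocol with an ideal audit. Implementing all audits by Fact~\ref{fact:mpc} with error $\xi/2$ adds at most $\xi/2$ to each failure probability and each total variation distance. An audit is \emph{scored} if it reaches step~5. By construction there are at most $A$ audits, and $|\SM|\ge m/2$ in each of them.

\subsection{Proof of Proposition~\ref{prop:buffer}}
Let $w^0=0$, and let $F$ and all local losses be $\frac L2(w-\vartheta)^2$, where $\vartheta=\pm\sqrt{2\Delta/L}$ has a uniform sign. Choose the $f$ Byzantine clients uniformly and independently of the sign. They make every sum in which they take part equal to zero.

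Fix the server's coins, and consider the $U$ sets it chooses when all answers are zero. Each of these sets avoids the Byzantine clients with probability at most $(1-\delta)^s$. So with probability at least $1-U(1-\delta)^s$ all of them contain a Byzantine client, and this event is independent of the sign. On this event the output is a fixed point, which is at distance at least $|\vartheta|$ from one of the two possible minimizers. Averaging gives a fixed sign and a fixed Byzantine set as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:est}}
Rounding moves a vector by at most $q\sqrt d\le a'/2$, which gives the norm bounds. It adds variance at most $q^2d/4\le a^2/16\le v^2/2$. Let $\g$ be the minibatch average, so that $\EB\|\g-\nabla F_k\|^2\le v^2/2$. Since $\Pi$ is nonexpansive, the variance of $\Pi\g$ is at most $\EB\|\Pi\g-\Pi\nabla F_k\|^2\le v^2/2$. Hence $\EB\|\bnu_k\|^2\le v^2$.

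Now let $\w$ be low. Then $\|\nabla F_k\|\le R+B=(M-a)-ma$, and therefore
\[
\|\g-\Pi\g\|\le(\|\g-\nabla F_k\|-ma)_+\le\frac{\|\g-\nabla F_k\|^2}{4ma}.
\]
The bias of $\x_k$ is thus at most $v^2/(8ma)\le a$.

By Markov's inequality, each of the $J$ averages is within $a'/6$ of $\nabla F_k$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are this accurate, except with probability $e^{-J/8}\le e^{-\Lambda}/(mA)$. In that case every accurate average qualifies for selection, and every qualifying average is within $a'/3$ of an accurate one. The selected average has error at most $a'/2$. Projection does not increase this error, and rounding adds at most $a'/2$. \qed

\subsection{Proof of Lemma~\ref{lem:spread}}
Let $m'=|\SM\cap\GM|\ge m-f-\ell$ and $f'=|\SM\setminus\GM|\le f$, so that $m'-f'\ge n$. Put $E=\|\bar\z-\nabla F\|$ and $\rho=\max_{k\in\SM}\|\z_k-\bar\z\|$. Since $\sum_{k\in\SM}(\z_k-\bar\z)=0$,
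\[
m'(\bar\z-\nabla F)=\sum_{k\in\SM\cap\GM}(\z_k-\nabla F)+\sum_{k\in\SM\setminus\GM}(\z_k-\bar\z).
\]
The sum of $\nabla F_k-\nabla F$ over $\GM$ has norm at most $mB_0$. Omitting the expelled honest clients changes it by at most $\ell B$. Hence $m'E\le mB_0+\ell B+m'a'+f'\rho$. Because $n\beta=(f+\ell)B+mB_0+ma'$, we obtain for every $x\ge0$
\begin{equation}\label{eq:imp}
\rho\le B+a'+x\quad\Longrightarrow\quad m'E\le n\beta+f'x .
\end{equation}
If the maximizer is honest, the premise holds with $x=E$. This gives $E\le\beta$ and then $\rho\le B+a'+\beta$, so nobody is expelled. If nobody is expelled, the premise holds with $x=\beta$, and $m'E\le(n+f')\beta\le m'\beta$. \qed

\subsection{The Event $\EM$}\label{app:event}
We use a standard martingale form of the Chernoff bound. Let $Z_t\in[0,C]$, $t<N$, be adapted to a filtration, and let $\bar Z_t$ be the conditional mean of $Z_t$ given the preceding $\sigma$-field. Then each of the inequalities
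\begin{equation}\label{eq:chernoff}
\sum_tZ_t\le2\sum_t\bar Z_t+C\Lambda,\qquad \sum_t\bar Z_t\le2\sum_tZ_t+2C\Lambda
\end{equation}
fails with probability at most $e^{-\Lambda}$. Indeed, $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. So $\exp(\sum_t(Z_t-2\bar Z_t)/C)$ and $\exp(\sum_t(\bar Z_t/2-Z_t)/C)$ have mean at most $1$, and Markov's inequality applies.

Let the independent coins $c_t$ be defined for all $t<N$, even after the run halts. The event $\EM$ is the intersection of the following four events, each of which fails with probability at most $e^{-\Lambda}$.

\medskip\noindent
\textbf{(E1)} \emph{In every audit at a low point, $\|\z_k-\nabla F_k\|\le a'$ for all $k\in\SM\cap\GM$.} This follows from Lemma~\ref{lem:est} and a union bound over at most $mA$ estimates.

\medskip\noindent
\textbf{(E2)} \emph{$\sum_tc_t\le A$.} This follows from \eqref{eq:chernoff}, since $2pN+\Lambda\le A$.

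\medskip\noindent
\textbf{(E3)} \emph{$p\sum_tX_t\le2\sum_tc_tX_t+4M\Lambda$.} The deficit $X_t$ is determined once the uploads have arrived, which is before $c_t$ is tossed. So $c_tX_t\in[0,2M]$ has conditional mean $pX_t$, and \eqref{eq:chernoff} applies.

\medskip\noindent
\textbf{(E4)} \emph{$\sum_tY_t\le4vA$.} Here $Y_t=0$ if iteration $t$ is not audited. Otherwise, using the scores at the start of the iteration, put
\[
\psi=\sqrt{\|\bom\|^2+v^2A^2},\qquad
Y_t=\frac1\psi\Big\|\sum_{k\in\SM\cap\GM}\omega_k\bnu_k\Big\|+\frac1{2vA}\sum_{k\in\SM\cap\GM}\|\bnu_k\|^2 .
\]
Condition on the history before iteration $t$ and on $c_t$. This fixes $\SM$, the scores, and whether an audit takes place. The vectors $\bnu_k$ remain independent and centred, since the coin is independent of them. Hence the conditional mean of $Y_t$ is at most $v+mv/(2A)\le3v/2$ in an audited iteration, and is $0$ otherwise. By \eqref{eq:par3} we have $vA\ge3\sqrt m\,M\Lambda$. Using $\|\bnu_k\|\le2M$ and the Cauchy--Schwarz inequality,
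\[
Y_t\le2\sqrt m\,M+\frac{2mM^2}{vA}\le3\sqrt m\,M .
\]
Now \eqref{eq:chernoff} gives $\sum_tY_t\le3vA+3\sqrt m\,M\Lambda\le4vA$.

\subsection{Proof of Lemma~\ref{lem:honest}}
Consider a scored audit in a regular iteration. For $k\in\SM\cap\GM$, Lemma~\ref{lem:est} and (E1) give $\|\h_k-\bnu_k\|\le a+a'\le2a$. Since $\|\uu\|\le1$, the new score satisfies
\begin{equation}\label{eq:reflect}
\omega_k^{\rm new}\le(\omega_k+\ip{\bnu_k}{\uu})_+ .
\end{equation}
Square and sum over $k$. Whatever direction $\uu$ the adversary has induced,
\[
(\psi^{\rm new})^2-\psi^2\le2\Big\|\sum_{k\in\SM\cap\GM}\omega_k\bnu_k\Big\|+\sum_{k\in\SM\cap\GM}\|\bnu_k\|^2 .
\]
We have $\psi^{\rm new}\le\psi+((\psi^{\rm new})^2-\psi^2)/(2\psi)$ and $\psi\ge vA$. Therefore $\psi^{\rm new}\le\psi+Y_t$. Scores change only in scored audits, and $\psi$ starts at $vA$. So (E4) gives $\|\bom\|\le5vA$.

If step~5 had expelled $\ell+1$ honest clients, their frozen scores would give $\|\bom\|>\sqrt{\ell+1}\,\theta=5vA$, a contradiction. Step~2 recovers the true $\x_k$ of an honest client and so never expels one. Finally, by induction over the audits, Lemma~\ref{lem:spread} applies each time and step~3 never expels an honest client. \qed

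\subsection{Proof of Lemma~\ref{lem:deficit}}
The regular iterations form an initial segment of the run, and we consider only these.

\emph{The deficit of a scored audit.} Since step~1 was passed, the reported pads cancel. Since step~2 was passed, each coordinate of $\sum_{k\in\SM}\x_k/q$ has absolute value at most $mM/q<Q/2$. Hence $\bar\x$ in \eqref{eq:mask} is the mean of the recovered vectors, and $\bar\h=\bar\x-\bar\z$. Lemmas~\ref{lem:spread} and~\ref{lem:honest} give $\|\bar\z-\nabla F\|\le\beta$. Since step~4 did not stop the run,
\[
\ip{\nabla F}{\e^t}\ge\|\bar\x\|-\|\bar\x-\nabla F\|\ge\|\bar\z\|-2\|\bar\h\|-\beta>450a-2\|\bar\h\| .
\]
Also $\ip{\bar\h}{\uu}=\min\{\|\bar\h\|,\|\bar\h\|^2/a\}\ge\|\bar\h\|-a/4$. Thus
\begin{equation}\label{eq:one}
X_t\le2\|\bar\h\|\le2\ip{\bar\h}{\uu}+a/2 .
\end{equation}

\emph{The total score.} Let $\Omega$ be the sum of all $m$ scores after the last regular iteration. A Byzantine score is at most $\theta$ before an update, and it grows by at most $\|\h_k\|\le2M$. By Lemma~\ref{lem:honest},
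\[
\Omega\le5\sqrt m\,vA+f(\theta+2M)=5mv\mu A+2fM\le5maA+mM .
\]
On the other hand, \eqref{eq:score} raises each active score by at least $\ip{\h_k}{\uu}-3a$. A scored audit therefore raises the total by at least
\[
|\SM|\big(\ip{\bar\h}{\uu}-3a\big)\ge\frac m2\ip{\bar\h}{\uu}-3ma .
\]
There are at most $A$ audits, so $\sum_{\rm scored}\ip{\bar\h}{\uu}\le16aA+2M$. By \eqref{eq:one}, the deficits of the scored audits add up to at most $32.5\,aA+4M$.

\emph{All iterations.} An audit that is not scored deletes an edge, expels a client, or stops the run. There are at most $\binom m2+m+1\le m^2$ such audits, and each has deficit at most $2M$. By (E2), every regular iteration with $c_t=1$ is audited. Hence (E3) and \eqref{eq:par3} give
\[
p\sum_tX_t\le65aA+8M+4m^2M+4M\Lambda\le66aA .
\]
Dividing by $p=A/(3N)$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Accuracy.} We work on $\EM$, which fails with probability at most $4e^{-\Lambda}\le\xi/2$. By \eqref{eq:par2}, $L\eta\le\eps^2/(2600a)\le100a$. If $t$ is regular and the step \eqref{eq:step} is taken, smoothness gives
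\[
F(\w^{t+1})\le F(\w^t)-\eta\ip{\nabla F(\w^t)}{\e^t}+\frac{L\eta^2}2\le F(\w^t)-400a\eta+\eta X_t .
\]
Sum this over iterations $0,\dots,t$. Using Lemma~\ref{lem:deficit} and $a\eta N=\Delta/200$,
\begin{equation}\label{eq:descent}
F(\w^{t+1})-F^*\le1.99\,\Delta-2\Delta\,\frac{t+1}N .
\end{equation}
So $\w^{t+1}$ is low. The run does not abort, by (E2) and because $|\SM|\ge m-f-\ell\ge m/2$ by Lemma~\ref{lem:honest}. By induction, every executed iteration is regular.

Inequality \eqref{eq:descent} is impossible for $t+1=N$. Therefore the run stops in step~4 of some audit. There Lemma~\ref{lem:spread} gives
\[
\|\nabla F(\hat\w)\|\le\|\bar\z\|+\beta\le2\beta+450a=2\beta_0+452a\le2\beta_0+\eps .
\]

\emph{Cost.} Apart from its audit, an iteration takes $O(\mu^2\sigma^2/(I\eps^2)+d/K)$ rounds. We have $\mu^2\le2/m+2\delta^2/(\ell+1)$, $N=O(L\Delta/\eps^2)+A$ and $A=O(m^3\Lambda(R+B)/\eps)$.

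Since $a'\ge a/m$, an audit needs $\tilde O(1+m^2\sigma^2/\eps^2)$ samples per client. Its tests compare integers with precomputed thresholds. The scores are integer multiples of $a$. The floor in \eqref{eq:score} is computed exactly by integer arithmetic and comparison of squares, because $a/q=2m\lceil\sqrt d\,\rceil/n$ is rational. All integers involved have logarithmic length, and sums over coordinates can be formed in a tree. One audit is thus a circuit of size $\tilde O(d\poly(m))$ and depth $\tilde O(\poly(m))$. By Fact~\ref{fact:mpc}, the secure computation takes $\tilde O(A\poly(m)\,d/K)$ rounds in total. Adding these costs gives \eqref{eq:rounds}. \qed

\subsection{Proof of Corollary~\ref{cor}}
We have $\ell\le\delta^2(m-2f)<\ell+1$. Hence $\ell$ is admissible, $\delta^2/(\ell+1)\le1/(m-2f)$, and $n\ge m(1-2\delta)(1-\delta^2)$. Also
\[
f+\ell\le m\delta(1+\delta-2\delta^2)=m\delta(1-\delta)(1+2\delta).
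\]
These give the first two claims. The output is always within $N\eta=2.5\Delta/\eps$ of $\w^0$, so its gradient norm is at most $R+2.5L\Delta/\eps\le2R^2/\eps$. The failure event therefore contributes at most $4\xi R^4/\eps^2\le\eps^2$ to the expectation. \qed

\subsection{Proof of Theorem~\ref{thm:privacy}}
\emph{Step 1: no honest client is expelled, except with probability $\xi/2$.} On $\EM$ every executed iteration is regular, as shown in the proof of Theorem~\ref{thm:main}. For $\ell=0$ the claim follows from Lemma~\ref{lem:honest}.

Now let $\ell$ be arbitrary and the adversary non-rushing. Fix $k\in\GM$. For $i\le A$, let $W_i=\ip{\bnu_k}{\uu}$ if the $i$-th audit exists, is scored, and has $k$ active. Let $W_i=0$ otherwise.

Condition on all earlier iterations and on the following data of the audited iteration: the coin, the pads, all Byzantine uploads and inputs, all honest $\z_j$, and all honest $\x_j$ with $j\ne k$. Since the adversary is non-rushing, $\x_k$ keeps its law. The conditioning determines whether the audit is scored, because steps~1, 3 and~4 do not involve $\x_k$ and client $k$ always passes step~2.

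In a scored audit, $\uu=\pi(\h^\circ+\bnu_k/|\SM|)$, where $\h^\circ$ is fixed by the conditioning and $\pi(\h)=\h/\max\{\|\h\|,a\}$. The map $\pi$ projects $\h/a$ onto the unit ball, so it is $(1/a)$-Lipschitz. Since $\bnu_k$ is centred, conditionally
\[
\EB W_i=\EB\ip{\bnu_k}{\pi(\h^\circ+\bnu_k/|\SM|)-\pi(\h^\circ)}\le\frac{v^2}{a|\SM|}\le2a,\qquad \EB W_i^2\le v^2\le ma^2 .
\]
Subtracting the conditional means gives martingale differences bounded by $C=4M$, with total conditional variance at most $V=Ama^2$. By the inequality of \citet{freedman}, their partial sums ever reach $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2Cx/3))$. For $x=aA/2$, by \eqref{eq:par3}, this is
\[
2\exp\Big(-\frac{aA}{8(ma+2M/3)}\Big)\le2e^{-\Lambda}.
\]
Outside this event, every sum of consecutive $W_i$ is at most $2aA+2x=3aA$. On $\EM$, iterating \eqref{eq:reflect} shows that $\omega_k$ is at most such a sum, possibly the empty one. Since $\mu\sqrt{\ell+1}\le3/2$, we have $\theta\ge10aA/3>3aA$. So step~5 does not expel $k$, and by Lemma~\ref{lem:honest} no other step does. The total failure probability is at most $(4+2m)e^{-\Lambda}\le\xi/2$.

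\emph{Step 2: a modified run.} For the analysis, modify the audit so that steps~2, 3 and~5 consider only Byzantine clients as candidates for expulsion. The means $\bar\z$ and $\bar\h$ still range over all of $\SM$. Run both versions with the same randomness. Their verdicts agree until the original version expels an honest client. By Step~1, the two views are within total variation distance $\xi/2$.

\emph{Step 3: the modified run can be simulated exactly.} In this run $\GM\subseteq\SM$ always, and no edge inside $\GM$ is ever deleted. The pads inside $\GM$ are hidden from the adversary, and they add a uniform zero-sum tuple to the honest uploads. Given everything else, $(\y_k)_{k\in\GM}$ is therefore uniform subject to
\[
\sum_{k\in\GM}\y_k=\frac1q\sum_{k\in\GM}\x_k+\sum_{k\in\GM}\ \sum_{j\sim k,\ j\notin\GM}\rr_{kj}\pmod Q .
\]
The simulator runs the adversary, draws the coins and the pads on edges that touch a Byzantine client, and samples the honest uploads from this law.

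It remains to compute the verdicts. Step~1 can fail only on an edge with a Byzantine endpoint, and the simulator knows both reports on such an edge. It knows each Byzantine $\z_j$ and can recover each Byzantine $\x_j$. Together with the two honest sums, these determine $\bar\z$, $\bar\h$, $\uu$ and all Byzantine scores. Hence they determine the modified verdict and the next model. By induction over the iterations, the simulation is exact. Adding the error of Fact~\ref{fact:mpc} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $P=\lfloor1/(2\delta)\rfloor$. Then $P\ge3$, $Pf\le m/2$ and $P\ge1/(3\delta)$. For $j\in[P]$, let $\phi_j:\RB\to[0,1]$ have period $P$, equal $1$ on $[j,j+1]$, equal $0$ on $[j+2,j+P-1]$, and be linear on the two remaining unit intervals. Each $\phi_j$ is $1$-Lipschitz and has integral $2$ over a period. At every point,
\[
\sum_j\phi_j=2\qquad\text{and}\qquad\max_j\phi_j=1 .
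\]
All losses below depend only on the first coordinate $w$. We specify them by their derivatives, and we evaluate each $\phi_j$ at $Lw/(2\delta B)$. Put
\[
G_j=2\delta B\Big(\phi_j-\frac2P\Big),\qquad g_i=B-\frac{4\delta B}P-2(1-\delta)B\phi_i .
\]
Choose $P$ disjoint blocks of $f$ clients. The clients in block $i$ have derivative $g_i$. Since $\sum_{i\ne j}\phi_i=2-\phi_j$ and $\delta(m-f)=f(1-\delta)$, the quantity
\[
(m-f)G_j-f\sum_{i\ne j}g_i
\]
depends on neither $j$ nor $w$. Write it as $(m-Pf)g_0$, and give the remaining $m-Pf$ clients the constant derivative $g_0$.

In instance $j$, block $j$ is Byzantine but follows the protocol with its assigned loss. By the choice of $g_0$, the honest average $F$ has derivative $G_j$, and $B_0=0$. We check the other assumptions.
\begin{itemize}
\item $G_j$ is $L$-Lipschitz and periodic with mean zero. So $F$ is periodic, and its oscillation is at most the integral of $(G_j)_+$ over one period. This is at most $8\delta^2B^2/L\le\Delta$.
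\item For a client in block $i\neq j$, we have $g_i-G_j=B\big(1-2[(1-\delta)\phi_i+\delta\phi_j]\big)\in[-B,B]$.
\item The honest deviations sum to zero, so $|g_0-G_j|\le(P-1)fB/(m-Pf)\le B$.
\end{itemize}
The output has the same law in all $P$ instances, and at every point some $\phi_j$ equals $1$. Hence for some $j$ the output satisfies $\phi_j=1$ with probability at least $1/P\ge2\delta$. On that event, in instance $j$,
\[
\|\nabla F(\hat\w)\|=2\delta B(1-2/P)\ge2\delta(1-6\delta)B .
\]
This proves the theorem. \qed

\begin{thebibliography}{99}\small
\bibitem[Alistarh et al.(2018)]{alistarh} D.~Alistarh, Z.~Allen-Zhu, and J.~Li. Byzantine stochastic gradient descent. \emph{NeurIPS}, 2018.
\bibitem[Allen-Zhu et al.(2021)]{allenzhu} Z.~Allen-Zhu, F.~Ebrahimian, J.~Li, and D.~Alistarh. Byzantine-resilient non-convex stochastic gradient descent. \emph{ICLR}, 2021.
\bibitem[Arjevani et al.(2023)]{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
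\bibitem[Aumann and Lindell(2007)]{covert} Y.~Aumann and Y.~Lindell. Security against covert adversaries: Efficient protocols for realistic adversaries. \emph{TCC}, 2007.
\bibitem[Beerliov\'a-Trub\'iniov\'a and Hirt(2006)]{dispute} Z.~Beerliov\'a-Trub\'iniov\'a and M.~Hirt. Efficient multi-party computation with dispute control. \emph{TCC}, 2006.
\bibitem[Bell et al.(2023)]{acorn} J.~Bell et al. ACORN: Input validation for secure aggregation. \emph{USENIX Security}, 2023.
\bibitem[Bonawitz et al.(2017)]{bonawitz} K.~Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. \emph{CCS}, 2017.
\bibitem[Cramer et al.(2015)]{cdn} R.~Cramer, I.~Damg{\aa}rd, and J.~B. Nielsen. \emph{Secure Multiparty Computation and Secret Sharing}. Cambridge University Press, 2015.
\bibitem[Freedman(1975)]{freedman} D.~Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 1975.
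\bibitem[Ghodsi et al.(2022)]{zprobe} Z.~Ghodsi et al. zPROBE: Zero peek robustness checks for federated learning. arXiv:2206.12100, 2022.
\bibitem[Gorbunov et al.(2022)]{btard} E.~Gorbunov, A.~Borzunov, M.~Diskin, and M.~Ryabinin. Secure distributed training at scale. \emph{ICML}, 2022.
\bibitem[Gupta et al.(2026)]{gupta} D.~Gupta, A.~Honsell, C.~Xu, N.~Gupta, and G.~Neglia. Reconciling communication compression and Byzantine-robustness in distributed learning. \emph{AISTATS}, 2026.
\bibitem[Huang et al.(2022)]{huang} X.~Huang, Y.~Chen, W.~Yin, and K.~Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. \emph{NeurIPS}, 2022.
\bibitem[Kairouz et al.(2021)]{kairouz} P.~Kairouz et al. Advances and open problems in federated learning. \emph{Foundations and Trends in Machine Learning}, 2021.
\bibitem[Karimireddy et al.(2022)]{bucketing} S.~P. Karimireddy, L.~He, and M.~Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. \emph{ICLR}, 2022.
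\bibitem[Li et al.(2026)]{li} Y.~Li, C.~Liu, and Y.~Yi. Accelerating Byzantine-robust distributed learning with compressed communication via double momentum and variance reduction. \emph{AISTATS}, 2026.
\bibitem[Liu et al.(2024)]{liu} C.~Liu, Y.~Li, Y.~Yi, and K.~H. Johansson. Byzantine-robust and communication-efficient distributed learning via compressed momentum filtering. arXiv:2409.08640, 2024.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Page(1954)]{page} E.~S. Page. Continuous inspection schemes. \emph{Biometrika}, 1954.
\bibitem[Peng et al.(2024)]{peng} J.~Peng, W.~Li, S.~Vlaski, and Q.~Ling. Mean aggregator is more robust than robust aggregators under label poisoning attacks on distributed heterogeneous data. arXiv:2404.13647, 2024.
\bibitem[Rabin and Ben-Or(1989)]{rb} T.~Rabin and M.~Ben-Or. Verifiable secret sharing and multiparty protocols with honest majority. \emph{STOC}, 1989.
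\bibitem[Rammal et al.(2024)]{rammal} A.~Rammal, K.~Gruntkowska, N.~Fedin, E.~Gorbunov, and P.~Richt\'arik. Communication compression for Byzantine robust learning: New efficient algorithms and improved rates. \emph{AISTATS}, 2024.
\bibitem[Shi et al.(2025)]{shi} Q.~Shi, J.~Peng, K.~Yuan, X.~Wang, and Q.~Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
\bibitem[So et al.(2021)]{brea} J.~So, B.~G\"uler, and A.~S. Avestimehr. Byzantine-resilient secure federated learning. \emph{IEEE Journal on Selected Areas in Communications}, 2021.
\bibitem[Touat et al.(2026)]{giskard} O.~Touat, C.~Sabater, M.~Maouche, and S.~Ben Mokhtar. Giskard: Byzantine robust and private aggregation for large-scale decentralized learning. arXiv:2606.19129, 2026.
\bibitem[Xia et al.(2019)]{faba} Q.~Xia, Z.~Tao, Z.~Hao, and Q.~Li. FABA: An algorithm for fast aggregation against Byzantine attacks in distributed neural networks. \emph{IJCAI}, 2019.
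\bibitem[Yang et al.(2023)]{fedrep} Y.-R. Yang, K.~Wang, and W.-J. Li. FedREP: A Byzantine-robust, communication-efficient and privacy-preserving framework for federated learning. arXiv:2303.05206, 2023.
\end{thebibliography}
\end{document}
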